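\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\co}{co}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Decentralized Learning Dynamics for Extensive-Form Coarse Correlated
Equilibrium in One Sweep:\\ A Short Proof Without Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an extensive-form coarse correlated equilibrium (EFCCE), players are willing
to commit to each recommendation of a mediator before hearing it. Farina, Celli,
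and Sandholm (2021) proved that this solution concept can be learned with
external-regret minimizers alone, without computing stationary distributions of
Markov chains. Their proof learns a convex combination of deviation functions and
plays its fixed point, whose feasibility is verified by a case analysis.
\emph{Is the detour through deviation functions and their fixed points
necessary?} We show that it is not. A player can sweep once through their
information sets, moving the current strategy toward one continuation strategy at
each, by an amount that a two-action learner selects. A single identity then
writes the regret against any coarse trigger deviation as a sum of external
regrets. All of the original guarantees follow: the regret bound, the cost per
iteration, an $O(1/\sqrt T)$-approximate EFCCE with high probability, and
almost-sure convergence to the set of EFCCEs. The same identity also yields the
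original closed-form fixed point in one line.
\end{abstract}

\section{Introduction}

A \emph{correlated equilibrium} of a normal-form game is a lottery over action
profiles such that no player wants to disobey a mediator who runs the lottery and
tells each player their own action \citep{aumann}. One reason for its importance
is that players can find it on their own, by repeatedly applying a simple rule to
their private payoffs \citep{hart}.

In extensive-form games, the resulting notion depends on when a player may walk
away from the mediator. In a \emph{normal-form coarse correlated equilibrium}
(NFCCE), this is allowed only before play begins. In an \emph{extensive-form
correlated equilibrium} (EFCE), it is allowed at any decision, after hearing the
recommended action \citep{vsf}. In an \emph{extensive-form coarse correlated
equilibrium} (EFCCE), it is allowed at any decision, but before hearing the
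recommended action \citep{fbs}. Minimizing external regret is enough to reach
NFCCE \citep{celli19}, whereas the standard dynamics for EFCE solve for
stationary distributions of Markov chains in every round \citep{celli20,fcmg}.

The main theorem of \citet{fcs} is that EFCCE can be learned without such
computations. For a player with sequence set $\Sigma$, depth $D$, and utility
range $U$, they combine external-regret minimizers into an algorithm that spends
$O(|\Sigma|D)$ time per round and has \emph{coarse trigger regret} at most
$2U|\Sigma|\sqrt T$. If all players use it, the empirical frequency of play is an
$O(1/\sqrt T)$-approximate EFCCE with high probability, and approaches the set of
EFCCEs almost surely. Their proof has three layers. The reduction of
\citet{gordon} moves the problem to the convex hull of the deviation functions.
Two regret circuits \citep{circuits} supply a learner on that set. Finally, a
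recursive formula gives a fixed point of each function the learner proposes, and
a three-case calculation shows that the formula defines a valid strategy. One may
ask: \emph{can coarse trigger regret be bounded directly, in the space of
strategies?}

We give such a proof, in which one identity (Lemma~\ref{lem:sweep}) replaces all
three layers. The player visits their information sets from the top down. At
each one, a two-action learner decides how much of the strategy inherited from
above to overwrite with a locally learned continuation. Since the learner
competes with ``always overwrite,'' the result is nearly as good as deviating at
that information set. Since it competes with ``never overwrite,'' it does little
harm to the guarantees obtained higher up. This proves the theorem at full
strength (Theorem~\ref{thm:regret} and Corollary~\ref{cor:main}). The only other
tools are regret matching, counterfactual regret minimization (CFR), and
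martingale concentration, all of which the original proof uses too.

Our dynamics differ from the original ones, but the argument covers both. For a
suitable choice of step sizes, the sweep outputs exactly the closed-form fixed
point of \citet{fcs}, which is then a valid strategy by construction
(Theorem~\ref{thm:fixed} and Corollary~\ref{cor:original}).

\medskip\noindent\textbf{Related work.}
The closed-form fixed point also appears in \citet{faster}, who use it within the
template of \citet{gordon} to obtain faster convergence in self-play.
\citet{nearopt} improve the rate further, again through that template. We do not
address these accelerated rates. \citet{morrill} treat coarse trigger deviations
under the name \emph{blind causal deviations}. Their local learners must control
regret under several time-selection weights at once \citep{blum}, whereas each of
ours faces an ordinary external-regret problem. There are also general ways to
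avoid exact fixed points, which instead solve for an expected fixed point
\citep{zhang} or an expected variational inequality \citep{fp} in each round.

The closest precedent we know for the sweep comes from statistical learning. To
predict well on every group in a hierarchy, \citet{deng} traverse the hierarchy
from the top, let each group keep its parent's predictor or substitute its own,
and argue that later substitutions preserve earlier guarantees. Their choices are
all-or-nothing and are made on a fixed sample; our sweep can be viewed as an
online, fractional analogue for sequence-form strategies. Placing a small mixing
learner at each node of a tree is familiar from context-tree weighting
\citep{ctw} and its descendants \citep{mattern}, where the mixing runs upward and
the benchmark is the best pruning of the tree. We are not aware of an earlier use
of these ideas for EFCCE.

\section{Preliminaries}\label{sec:prelim}

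We write $\co X$ for the convex hull of $X$. The \emph{range} of a function
$\ell$ on $X$ is $\max_{x,x'\in X}(\ell(x)-\ell(x'))$.

\subsection{Extensive-Form Games}

Consider a finite $n$-player game with perfect recall, possibly with chance
moves, in which every player has at least one decision. Most statements concern a
single player $i$, and we omit the superscript $(i)$ when no confusion can arise.

\medskip\noindent\textbf{Information sets and sequences.}
Let $\I$ be the set of the player's information sets and $\A(I)$ the set of
actions at $I$. We write $I\prec J$ if $I$ is encountered on the way to $J$. By
perfect recall, this order is a forest. The \emph{depth} $D$ is the number of
information sets in its longest chain. The set of \emph{sequences} $\Sigma$
consists of the pairs $(I,a)$ with $a\in\A(I)$ and the empty sequence
$\varnothing$. The \emph{parent sequence} $\sigma(I)$ is the player's last
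sequence before $I$; it is $\varnothing$ if $I$ is a root. The subtree at $I$ has
$k_I=|\{J:J\succeq I\}|$ information sets, and its sequences form the set
$\Sigma_I=\{(J,a):J\succeq I,\ a\in\A(J)\}$. A sequence lies in at most $D$ such
sets, so
\begin{equation}\label{eq:size}
\textstyle\sum_{I\in\I}|\Sigma_I|\le|\Sigma|D.
\end{equation}

\noindent\textbf{Sequence-form strategies.}
The strategy set $\Q$ consists of the vectors $x\in\mathbb R_{\ge0}^{\Sigma}$
with $x[\varnothing]=1$ and $\sum_a x[(J,a)]=x[\sigma(J)]$ for all $J\in\I$
\citep{vs}. The \emph{uniform strategy} has $x[(J,a)]=x[\sigma(J)]/|\A(J)|$
everywhere. The set $\Q_I$ of \emph{continuation strategies} at $I$ consists of
the vectors $y\in\mathbb R_{\ge0}^{\Sigma}$ that vanish outside $\Sigma_I$ and
satisfy $\sum_a y[(I,a)]=1$ and $\sum_a y[(J,a)]=y[\sigma(J)]$ for all $J\succ I$.
The $0/1$ vectors in these sets form the sets $\Pi$ and $\Pi_I$ of
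\emph{deterministic} strategies, and $\Q=\co\Pi$ and $\Q_I=\co\Pi_I$
\citep{kuhn}. Drawing actions from the top down, in proportion to the entries of
$x$, samples an element of $\Pi$ with mean $x$ in linear time. The expected
payoff $u^{(i)}$ is linear in each player's strategy.

Let $x|_I$ be the vector $x$ with all entries outside $\Sigma_I$ set to zero. If
$x\in\Q$, the constraints show that $x|_I=x[\sigma(I)]\,y$ for some $y\in\Q_I$.
Also, for $I\preceq J$, adding one fixed vector that plays toward $J$ turns every
element of $\Q_J$ into an element of $\Q_I$. So the range of a linear function on
$\Q_J$ is at most its range on $\Q_I$, which is likewise at most its range on
$\Q$.

\subsection{External Regret and Phi-Regret}

In each round $t$, a \emph{regret minimizer} for a set $X$ outputs a point
$x^t\in X$ and then observes a linear utility $\ell^t$, which may depend on
$x^1,\dots,x^t$. For a set $\Phi$ of maps from $X$ to $X$, its
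\emph{$\Phi$-regret} is
\[
\max_{\phi\in\Phi}\ \sum_{t=1}^T\ell^t\big(\phi(x^t)-x^t\big).
\]
\emph{External regret} is the case in which $\Phi$ is the set of constant maps.
We use two classical algorithms, due to \citet{hart} and \citet{cfr}.
Appendix~\ref{app} recalls them and proves every statement in this paper,
including the following one.

\begin{proposition}\label{prop:tools}
Suppose that each utility has range at most $U$ on the learner's decision set.
Then, for all $T$:
\begin{enumerate}
\item[(a)] Regret matching on the simplex over $m$ actions has external regret at
most $(m-1)U\sqrt T$, and takes $O(m)$ time per round.
\item[(b)] CFR on $\Q_I$ has external regret at most
$(|\Sigma_I|-k_I)U\sqrt T$, and takes $O(|\Sigma_I|)$ time per round.
\end{enumerate}
\end{proposition}

\section{Coarse Trigger Regret and Convergence to EFCCE}\label{sec:efcce}

This section recalls the definitions of \citet{fcs} and the standard passage from
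regret to equilibrium.

\subsection{Coarse Trigger Deviations}

A player who leaves the mediator at $I$ switches to a continuation strategy there
and changes nothing elsewhere.

\begin{definition}[Coarse trigger deviation]
For $I\in\I$ and $y\in\Q_I$, let $\phi_{I\to y}$ be the linear map given by
\begin{equation}\label{eq:dev}
\phi_{I\to y}(x)-x=x[\sigma(I)]\,y-x|_I .
\end{equation}
Let $\Psi=\{\phi_{I\to y}:I\in\I,\ y\in\Pi_I\}$. \emph{Coarse trigger regret} is
$\Psi$-regret on $\Q$.
\end{definition}

The map $\phi_{I\to y}$ sends $\Q$ into $\Q$: the constraints at $J\succeq I$
become those of $\Q_I$ scaled by $x[\sigma(I)]$, and the other constraints do not
involve $\Sigma_I$. Since $\phi_{I\to y}$ is affine in $y$, the elements of
$\co\Psi$ are exactly the maps $\sum_I\lambda[I]\,\phi_{I\to q_I}$, where
$\lambda$ is a probability distribution on $\I$ and $q_I\in\Q_I$. The regret
against $\phi$ is affine in $\phi$, so $\Psi$-regret and $\co\Psi$-regret
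coincide.

\subsection{From Regret to Equilibrium}

\begin{definition}[$\epsilon$-EFCCE]
A distribution $\mu$ on $\Pi^{(1)}\times\dots\times\Pi^{(n)}$ is an
\emph{$\epsilon$-EFCCE} if, for every player $i$ and every $\phi\in\Psi^{(i)}$,
\begin{equation}\label{eq:efcce}
\mathbb E_{\pi\sim\mu}\Big[u^{(i)}\big(\phi(\pi^{(i)}),\pi^{(-i)}\big)
-u^{(i)}(\pi)\Big]\le\epsilon .
\end{equation}
When $\epsilon=0$, it is an \emph{EFCCE}.
\end{definition}

Repeated play proceeds as follows. In round $t$, each player $i$ computes a
strategy $x^{(i),t}\in\Q^{(i)}$ from past observations and, independently of the
others, samples $\pi^{(i),t}\in\Pi^{(i)}$ with mean $x^{(i),t}$. The player then
observes only their own utility function
$\ell^{(i),t}=u^{(i)}(\,\cdot\,,\pi^{(-i),t})$. The \emph{empirical frequency of
play} $\mu^T$ is the average of the point masses at the profiles
$\pi^1,\dots,\pi^T$. Put $M=\max_i|\Sigma^{(i)}|$ and $N=\sum_i|\Psi^{(i)}|$, and
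note that $N\le nM2^M$.

\begin{theorem}\label{thm:eq}
Suppose that each player's payoffs lie in an interval of length $U>0$, and that
the strategies $x^{(i),1},x^{(i),2},\dots$ of each player have coarse trigger
regret at most $B\sqrt T$ for all $T$, where $B\ge0$ is a constant. Then, for
every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the
distribution $\mu^T$ is an $\epsilon$-EFCCE with
\[
\epsilon=\frac{B+U\sqrt{2\log(N/\delta)}}{\sqrt T}.
\]
Moreover, the distance from $\mu^T$ to the set of EFCCEs tends to zero almost
surely.
\end{theorem}

\section{A One-Sweep No-Coarse-Trigger-Regret Algorithm}\label{sec:alg}

We first describe the sweep and the identity it satisfies
(Section~\ref{sec:sweep}). Learning its step sizes proves the main theorem
(Section~\ref{sec:learn}). Setting them by a formula gives the closed-form fixed
point (Section~\ref{sec:fixed}).

\subsection{The Sweep}\label{sec:sweep}

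Algorithm~\ref{alg:sweep} visits every information set once, ancestors before
descendants. At $I$, it moves the current strategy a fraction $\alpha_I$ of the
way toward the result of deviating to $q_I$.

\begin{algorithm}[ht]
\caption{\textsc{Sweep}$(\alpha,q)$}\label{alg:sweep}
\textbf{Input}: a step size $\alpha_I\in[0,1]$ and a continuation $q_I\in\Q_I$
for each $I\in\I$
\begin{algorithmic}[1]
\STATE $x\gets$ the uniform strategy
\FOR{$I\in\I$, ancestors first}
\STATE $v_I\gets\phi_{I\to q_I}(x)-x$
\STATE $x\gets x+\alpha_Iv_I$
\ENDFOR
\STATE \textbf{return} $x$ and $v=(v_I)_{I\in\I}$
\end{algorithmic}
\end{algorithm}

When the sweep arrives at $I$, the entry $x[\sigma(I)]$ already has its final
value. The target $x[\sigma(I)]\,q_I$ for the subtree at $I$ therefore never
moves again. The final gap to that target is the gap $v_I$ found on arrival,
minus the steps taken inside the subtree from then on.

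\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} runs in time $O(|\Sigma|D)$. Its output $x$ belongs to
$\Q$ and satisfies
\begin{equation}\label{eq:key}
\phi_{I\to q_I}(x)-x=v_I-\sum_{J\succeq I}\alpha_Jv_J
\qquad\text{for every }I\in\I .
\end{equation}
\end{lemma}

\subsection{Regret Minimization by Learning the Step Sizes}\label{sec:learn}

Let $(x^t,v^t)=\textsc{Sweep}(\alpha^t,q^t)$. By \eqref{eq:dev} and
\eqref{eq:key}, for every $I\in\I$ and $y\in\Q_I$,
\begin{equation}\label{eq:split}
\phi_{I\to y}(x^t)-x^t
= x^t[\sigma(I)]\,(y-q_I^t)\;+\;(1-\alpha_I^t)\,v_I^t
\;+\;\sum_{J\succ I}(0-\alpha_J^t)\,v_J^t .
\end{equation}
Each term compares one input of the sweep with a constant: $q_I^t$ with $y$,
$\alpha_I^t$ with $1$, and $\alpha_J^t$ with $0$. It is therefore enough to give
each input to its own external-regret minimizer, as Algorithm~\ref{alg:main}
does. We identify $[0,1]$ with the simplex over two actions.

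\begin{algorithm}[ht]
\caption{Coarse trigger regret minimizer for $\Q$}\label{alg:main}
\textbf{Data}: for each $I\in\I$, an instance $\cC_I$ of CFR on $\Q_I$ and an
instance $\cS_I$ of regret matching on $[0,1]$

\smallskip
\textbf{function} \textsc{NextStrategy}()
\begin{algorithmic}[1]
\STATE for each $I$, obtain $q_I^t$ from $\cC_I$ and $\alpha_I^t$ from $\cS_I$
\STATE $(x^t,v^t)\gets\textsc{Sweep}(\alpha^t,q^t)$
\STATE \textbf{return} $x^t$
\end{algorithmic}

\smallskip
\textbf{function} \textsc{ObserveUtility}$(\ell^t)$
\begin{algorithmic}[1]
\STATE for each $I$, pass the utility $y\mapsto x^t[\sigma(I)]\,\ell^t(y)$ to
$\cC_I$
\STATE for each $I$, pass the utility $\alpha\mapsto\alpha\,\ell^t(v_I^t)$ to
$\cS_I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Algorithm~\ref{alg:main} takes $O(|\Sigma|D)$ time per round. If every $\ell^t$
has range at most $U$ on every $\Q_I$, then its $\co\Psi$-regret is at most
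$U|\Sigma|\sqrt T$ for all $T$.
\end{theorem}

The hypothesis holds whenever $\ell^t$ has range at most $U$ on $\Q$. It also
follows from the hypothesis of \citet{fcs}, namely that
$\phi\mapsto\ell^t(\phi(x^t))$ has range at most $U$ on $\co\Psi$. Indeed,
$\phi_{I\to y}(x^t)-\phi_{I\to y'}(x^t)=y-y'$ when $I$ is a root, and ranges do
not increase down the forest. Combining Theorems~\ref{thm:eq}
and~\ref{thm:regret} completes the proof of their main result.

\begin{corollary}\label{cor:main}
Suppose that each player's payoffs lie in an interval of length $U>0$ and that
all players use Algorithm~\ref{alg:main}. For every $T$ and $\delta\in(0,1)$,
with probability at least $1-\delta$ the distribution $\mu^T$ is an
$\epsilon$-EFCCE with $\epsilon=U\big(M+\sqrt{2\log(N/\delta)}\big)/\sqrt T$.
Almost surely, $\mu^T$ converges to the set of EFCCEs.
\end{corollary}

\subsection{Recovering the Closed-Form Fixed Point}\label{sec:fixed}

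Nothing above used a fixed point, but the sweep can also produce one. Let
$\phi=\sum_I\lambda[I]\,\phi_{I\to q_I}$ be any element of $\co\Psi$, and put
$d_J=\sum_{I\preceq J}\lambda[I]$. Averaging \eqref{eq:key} with weights
$\lambda[I]$ gives
\begin{equation}\label{eq:avg}
\phi(x)-x=\sum_{J\in\I}\big(\lambda[J]-d_J\,\alpha_J\big)\,v_J ,
\end{equation}
which vanishes for $\alpha_J=\lambda[J]/d_J$. These are the replacement
probabilities of weighted reservoir sampling \citep{chao} along a path of the
forest. We obtain Theorem~3 of \citet{fcs}; the recursion below is their
Algorithm~2.

\begin{theorem}\label{thm:fixed}
Let $\phi=\sum_I\lambda[I]\,\phi_{I\to q_I}\in\co\Psi$. Define $x^\star$ from the
top down by $x^\star[\varnothing]=1$ and
\begin{equation}\label{eq:closed}
x^\star[(I,a)]=
\begin{cases}
\displaystyle\frac1{d_I}\sum_{J\preceq I}\lambda[J]\,q_J[(I,a)]\,
x^\star[\sigma(J)] & \text{if }d_I>0,\\[3ex]
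x^\star[\sigma(I)]/|\A(I)| & \text{if }d_I=0.
\end{cases}
\end{equation}
Then $x^\star\in\Q$ and $\phi(x^\star)=x^\star$, and the recursion takes time
$O(|\Sigma|D)$.
\end{theorem}

For completeness, we also cover the dynamics of \citet{fcs} themselves. They form
$\phi^t=\sum_I\lambda^t[I]\,\phi_{I\to q_I^t}$, where $q_I^t$ comes from CFR on
$\Q_I$ and $\lambda^t$ from regret matching over $\I$. Given a linear utility
$L^t$ on $\co\Psi$, the CFR instance at $I$ observes the linear part of
$y\mapsto L^t(\phi_{I\to y})$, and regret matching observes the payoff
$L^t(\phi_{I\to q_I^t})$ for action $I$. The player uses the strategy $x^t$ that
\eqref{eq:closed} assigns to $\phi^t$, and sets $L^t(\phi)=\ell^t(\phi(x^t))$.

\begin{corollary}\label{cor:original}
For arbitrary linear utilities $L^t$ of range at most $U$ on $\co\Psi$, the maps
$\phi^t$ have external regret at most $U|\Sigma|\sqrt T$ on $\co\Psi$. Moreover,
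Corollary~\ref{cor:main} remains true when the players use these dynamics in
place of Algorithm~\ref{alg:main}.
\end{corollary}

\section{Conclusions and Future Research}

Efficient learning of EFCCE rests on one property of coarse triggers: deviating
at an information set, or below it, does not change the probability of playing
toward that information set. Deviations can therefore be handled one after
another, and \eqref{eq:key} records the outcome. The regret bound and the
closed-form fixed point are both linear consequences of this identity.

The property fails for EFCE, where the trigger is a recommended action and the
deviation changes the probability of that very action. Two questions remain for
EFCCE. One is whether optimistic learners inside the sweep lead to shorter proofs
of the known accelerated rates. The other is how Algorithm~\ref{alg:main}, which
we have not tested experimentally, compares with the original dynamics in
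practice.

\appendix
\section{Proofs}\label{app}

The arguments in Sections~\ref{app:tools} and~\ref{app:eq} are standard and are
included to keep the paper self-contained. The new proof of the main theorem is
in Section~\ref{app:main}.

\subsection{Proof for Section~\ref{sec:prelim}}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:tools}]
(a) Let $g^t\in\mathbb R^m$ be the payoff vector and $p^t$ the learner's
distribution. Put $r^t=g^t-\langle p^t,g^t\rangle\mathbf 1$ and
$s^t=r^1+\dots+r^t$. Regret matching takes $p^t$ proportional to the positive
part $s^{t-1}_+$, or uniform if that vector is zero. In both cases
$\langle s_+^{t-1},r^t\rangle=0$, so
\[
\|s_+^t\|_2^2\le\|s_+^{t-1}+r^t\|_2^2=\|s_+^{t-1}\|_2^2+\|r^t\|_2^2 .
\]
If $m=1$, then $r^t=0$. Otherwise, the largest and smallest entries of $r^t$ lie
on either side of zero and differ by at most $U$, so their squares sum to at most
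$U^2$. Each other entry has square at most $U^2$. Thus
$\|r^t\|_2^2\le(m-1)U^2$, and the regret is at most
$\|s_+^T\|_2\le U\sqrt{(m-1)T}\le(m-1)U\sqrt T$.

(b) CFR runs regret matching over $\A(J)$ at each $J\succeq I$. Given the outputs
$p_J^t$, and writing $e_\sigma$ for a unit vector, define elements of $\Q_J$ from
the bottom up by
\[
y_{J,a}^t=e_{(J,a)}+\sum_{K:\,\sigma(K)=(J,a)}y_K^t,
\qquad y_J^t=\sum_a p_J^t[a]\,y_{J,a}^t .
\]
CFR outputs $y_I^t$. The learner at $J$ observes the payoffs $\ell^t(y_{J,a}^t)$,
whose range is at most $U$. These numbers take one bottom-up pass to compute, and
$y_I^t$ takes one top-down pass.

Let $R_J$ be the external regret of $y_J^1,\dots,y_J^T$ on $\Q_J$. It is attained
by a deterministic strategy, which has the form
$e_{(J,a)}+\sum_{K:\sigma(K)=(J,a)}\pi_K$ with $\pi_K\in\Pi_K$. Compare this
strategy with $y^t_{J,a}$, and then $y^t_{J,a}$ with $y_J^t$. By (a),
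\[
R_J\le\sum_{K:\,\sigma(K)=(J,a)}R_K+(|\A(J)|-1)\,U\sqrt T .
\]
By induction,
$R_I\le\sum_{J\succeq I}(|\A(J)|-1)\,U\sqrt T=(|\Sigma_I|-k_I)\,U\sqrt T$.
\end{proof}

\subsection{Proof for Section~\ref{sec:efcce}}\label{app:eq}

We use the Azuma--Hoeffding inequality in the following form
\citep[Lemma~A.7]{cbl}. If $X_1,\dots,X_T$ take values in $[-U,U]$ and are
adapted to a filtration $(\mathcal F_t)$, then for every $s>0$ the sum
$\sum_t(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$ exceeds $s$ with probability at
most $\exp(-s^2/(2U^2T))$.

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Fix $i$ and $\phi\in\Psi^{(i)}$, and let
$X_t=\ell^{(i),t}\big(\phi(\pi^{(i),t})-\pi^{(i),t}\big)\in[-U,U]$. For
$\mu=\mu^T$, the left side of \eqref{eq:efcce} equals $\frac1T\sum_tX_t$. Let
$\mathcal F_{t-1}$ be generated by all draws before round $t$ and the opponents'
draws in round $t$. By linearity and independence,
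\[
\sum_{t=1}^T\mathbb E[X_t\mid\mathcal F_{t-1}]
=\sum_{t=1}^T\ell^{(i),t}\big(\phi(x^{(i),t})-x^{(i),t}\big)\le B\sqrt T .
\]
Taking $s=U\sqrt{2T\log(N/\delta)}$ shows that \eqref{eq:efcce} fails with
probability at most $\delta/N$. A union bound over the $N$ pairs $(i,\phi)$
proves the first claim.

Now take $\delta=1/T^2$ for $T\ge2$. By the Borel--Cantelli lemma, almost surely
$\mu^T$ is an $O(\sqrt{\log T/T})$-EFCCE for all large $T$. On that event, every
limit point of $(\mu^T)$ satisfies \eqref{eq:efcce} with $\epsilon=0$. The set of
distributions is compact, so the second claim follows.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:sweep} and~\ref{sec:learn}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Each step replaces $x$ by a convex combination of two points of $\Q$, so the
output is in $\Q$. By \eqref{eq:dev}, $v_J$ is supported on $\Sigma_J$ and the
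step at $J$ takes time $O(|\Sigma_J|)$. Summing with \eqref{eq:size} gives the
running time.

Fix $I$, and let $x'$ be the iterate just before the step at $I$. The remaining
steps are those at all $J\succeq I$ and at some $J$ incomparable with $I$. None
of them touches the entry $\sigma(I)$, and the incomparable ones do not touch
$\Sigma_I$. Hence the output satisfies $x[\sigma(I)]=x'[\sigma(I)]$ and
$x|_I=x'|_I+\sum_{J\succeq I}\alpha_Jv_J$. By \eqref{eq:dev},
\[
\phi_{I\to q_I}(x)-x
=\big(x'[\sigma(I)]\,q_I-x'|_I\big)-\sum_{J\succeq I}\alpha_Jv_J
=v_I-\sum_{J\succeq I}\alpha_Jv_J .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Apart from the sweep, a round costs $O(|\Sigma_I|)$ for each $I$, so
\eqref{eq:size} gives the running time. Every learner sees utilities of range at
most $U$. For $\cC_I$, this holds because $x^t[\sigma(I)]\in[0,1]$. For $\cS_I$,
it holds because \eqref{eq:dev} gives $v_I^t=c\,(q_I^t-y')$ for some $c\in[0,1]$
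and $y'\in\Q_I$.

Fix $I$ and $y\in\Q_I$, apply $\ell^t$ to \eqref{eq:split}, and sum over $t$. The
terms on the right become the regret of $\cC_I$ against $y$, the regret of
$\cS_I$ against $1$, and the regrets of the $k_I-1$ learners $\cS_J$, $J\succ I$,
against $0$. By Proposition~\ref{prop:tools},
\[
\sum_{t=1}^T\ell^t\big(\phi_{I\to y}(x^t)-x^t\big)
\le(|\Sigma_I|-k_I)\,U\sqrt T+k_I\,U\sqrt T\le U|\Sigma|\sqrt T .
\]
Averaging extends the bound to every element of $\co\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The values of $\ell^{(i),t}$ on $\Q^{(i)}$ are expected payoffs, so its range
there is at most $U$. By Theorem~\ref{thm:regret}, Theorem~\ref{thm:eq} applies
with $B=UM$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Run the sweep with $\alpha_J=\lambda[J]/d_J\in[0,1]$, reading $0/0$ as $0$. The
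output $x$ lies in $\Q$ by Lemma~\ref{lem:sweep}, and $\phi(x)=x$ by
\eqref{eq:avg}. By \eqref{eq:dev}, entry $(I,a)$ of the equation $\phi(x)-x=0$
reads
\[
\sum_{J\preceq I}\lambda[J]\,q_J[(I,a)]\,x[\sigma(J)]=d_I\,x[(I,a)],
\]
which is the first case of \eqref{eq:closed} when $d_I>0$. When $d_I=0$, all
steps at $J\preceq I$ have size zero, so the entries $(I,a)$ and $\sigma(I)$ keep
their uniform values. This is the second case. The recursion determines each
entry from earlier ones, so $x^\star=x$. Each entry takes $O(D)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Given Theorem~\ref{thm:fixed}, we argue as \citet{gordon} and \citet{fcs} do. For
$I\in\I$ and $y\in\Q_I$,
\[
\sum_t L^t(\phi_{I\to y}-\phi^t)
=\sum_t L^t(\phi_{I\to y}-\phi_{I\to q_I^t})
+\sum_t L^t(\phi_{I\to q_I^t}-\phi^t).
\]
The first sum on the right is a regret of the CFR instance at $I$, and the second
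is a regret of the learner over $\I$. Both learners see ranges at most $U$. By
Proposition~\ref{prop:tools}, the total is at most
$(|\Sigma_I|-k_I+|\I|-1)\,U\sqrt T$. This is at most $U|\Sigma|\sqrt T$, because
each of the $|\I|-k_I$ information sets outside the subtree at $I$ has a sequence
outside $\Sigma_I$.

In repeated play, $L^t(\phi)=\ell^t(\phi(x^t))$ has range at most $U$, and
$L^t(\phi^t)=\ell^t(x^t)$ by Theorem~\ref{thm:fixed}. The bound just proved is
thus a bound on the coarse trigger regret of $x^1,\dots,x^T$, and
Theorem~\ref{thm:eq} applies with $B=UM$.
\end{proof}

\end{document}
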